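# Learning Purified Equilibria in Contests without Ties

Claude

*Autonomous unpublished manuscript*

We study fictitious play in single-prize contests with any number of players, finitely many actions, and no ties (for instance, because a fixed priority settles them). Examples include first-price auctions, all-pay auctions, and models of price dispersion. A regular mixed equilibrium purified by small independent private values is locally stable if only the winner pays. If higher actions carry strictly higher sunk costs, it is locally stable exactly when its supports contain no "three-way race." Neither conclusion depends on the density of the values. When only the winner pays and every player is absent with positive probability, the discrete-time replicator dynamic, with fitness equal to payoff, converges to the purified equilibrium from every full-support initial condition. Ordinary fictitious play need not converge globally. *Journal of Economic Literature* Classification Numbers: C72, C73, D44.

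## 1. INTRODUCTION

This paper asks whether populations can learn the mixed equilibria of auctions, pricing games, and other contests. We use the model of Ellison and Fudenberg [6], which builds on Harsanyi [8] and Fudenberg and Kreps [7]. Agents with slightly different preferences best respond to the history of aggregate play, so a population can mix although none of its members does.

Ellison and Fudenberg wanted to know whether learning can support mixing over more than two actions outside of zero-sum games. They found that in 3×3 games it sometimes can, but they left three difficulties. Stability can depend on fine details of the distribution of preferences. The analysis did not extend to larger games. And a stable equilibrium might have a basin of attraction that disappears along with the heterogeneity.

We address all three for contests, which supply many of the complicated mixed equilibria used in economics. We assume a single prize and finitely many actions, and we exclude ties. There may be any number of players, with no symmetry among them. Our main purification gives each agent a private value for the prize.

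Our first result classifies the regular equilibria. If only the winner pays, as in a first-price auction, the purified equilibrium is always locally stable. If higher actions carry strictly higher sunk costs, it is stable for small heterogeneity if and only if the supports of the strategies avoid a pattern that we call a three-way race. In particular, every regular equilibrium of a two-player contest is stable. With three players, an arbitrarily small sunk cost can destroy stability. The classification can be read off the supports and requires no knowledge of the density of values.

The source of the heterogeneity does matter. Consider a totally mixed equilibrium of a winner-pay contest in which three or more players, each sometimes absent, share a grid of three or more levels. We show that it is unstable under all small action-specific shocks that satisfy a standard smoothness condition, including logit and probit.

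Our second main result is global. Suppose that only the winner pays and that each player is absent with positive probability, as happens under a binding reserve price. Then the discrete-time replicator dynamic converges to equilibrium from every full-support initial condition, and so does a version of fictitious play that uses geometric averages. What converges is current play, not only its time average. The theorem allows any atomless distributions of independent types that satisfy single crossing. It therefore covers asymmetric first-price auctions with risk-averse bidders, as well as arbitrarily small purifications of mixed equilibria. The proof shows that these contests become zero-sum when strategies are described by the logarithms of their distribution functions. An example shows that ordinary fictitious play can instead be trapped near a cycle.

The closest general results are those of Hofbauer and Sandholm [11] and Hofbauer and Hopkins [10]. The former prove global convergence of smoothed fictitious play in zero-sum, potential, and supermodular games, and in symmetric games with an interior evolutionarily stable strategy. The latter show that a mixed equilibrium of a two-player game is stable under all perturbed best response dynamics only if the game is linearly equivalent to a zero-sum game. Sandholm [19] gives sufficient conditions for stability and instability of purified equilibria with two players. Benaïm and Hirsch [2] and So and Ma [21] also treat more players. Contests are not in general equivalent to zero-sum games in the usual sense, and the results of Hopkins and Seymour [13] and Lahkar [16] on dispersed prices emphasize instability.

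There is also a growing literature on learning in first-price auctions. Bichler *et al.* [4] show that the usual monotonicity conditions fail when strategies are described by bid functions. Ahunbay and Bichler [1] obtain approximate convergence of time averages for symmetric bidders under a concavity condition on the prior. Bichler, Hierhager, and Höhener [3] prove global convergence of symmetric gradient play. See also [5] on simultaneous gradient learning and [9] on tie-breaking and fictitious play in symmetric auctions. We know of no earlier classification of the stable equilibria of contests, and no earlier convergence theorem for the replicator dynamic in general asymmetric auctions.

## 2. THE MODEL

A *contest* $\Gamma$ has $N\ge2$ players. Player $i$ chooses a *score* from a finite set $A_i\subset\mathbb R$. These sets are pairwise disjoint, and $A$ is their union. Independently of the others, player $i$ is absent with probability $\rho_i\in[0,1)$. The highest score among those present wins. A player who chooses $a$ pays $c(a)$ in any event and receives $v(a)$ if she wins.

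We assume that on each $A_i$ the prize $v$ is positive and nonincreasing, $c$ is nondecreasing, and $v-c$ is strictly decreasing. This is a finite, single-prize relative of Siegel's [20] model. The contest is *winner-pay* if $c=0$. It *has sunk costs* if $c$ is strictly increasing on each $A_i$.

Disjointness is automatic if ties are settled by a fixed priority. A *common grid* of $n$ levels is represented by $A_i=\{k+i/(N+1):k=1,\dots,n\}$. In a first-price auction, $v$ is value less bid, and $\rho_i$ is the probability of a value below the reserve price. In a pricing game, a higher score is a lower price, and $\rho_i$ is the probability that a consumer does not see firm $i$. With two firms this includes the captive consumers of Varian [22]. In an all-pay auction, $v$ is constant on each $A_i$ and $c$ is the bid.

Let $\sigma_i$ be the distribution of player $i$'s score when she is present. For $s\in\mathbb R$ and $a\in A_i$, define

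$$G_i(s)=\rho_i+(1-\rho_i)\sum_{b\in A_i,\ b\le s}\sigma_i(b),\qquad W(a)=\prod_{j\ne i}G_j(a),\qquad u(a)=v(a)W(a)-c(a).$$

Thus $W(a)$ is the probability that $a$ wins, and $u(a)$ is its expected payoff.

In the *private-value perturbation* $\Gamma^\varepsilon$, each role is filled by a continuum of agents. An agent of type $\theta$ values the prize at $v(a)+\varepsilon\theta$, where $0<\varepsilon<\min v$. Types in population $i$ have a distribution $F_i$ on $[-1,1]$ with a continuous, strictly positive density. Agents from different populations are matched independently.

Let $\mu_i$ be the common belief about population $i$, and let $x(\mu)$ be the profile of score distributions when every agent best responds to $\mu$.¹ Beliefs are time averages of past play. In logarithmic time, *fictitious play* is

$$\dot\mu=x(\mu)-\mu. \tag{1}$$

We adopt the terminology of [6]. An *equilibrium distribution* is a fixed point of $x$. A *purifying sequence* for a Nash equilibrium $\sigma^*$ of $\Gamma$ is a family of equilibrium distributions $\sigma^\varepsilon\to\sigma^*$. It is *stable* if $\sigma^\varepsilon$ is asymptotically stable under (1) for all small $\varepsilon$, and *unstable* if $\sigma^\varepsilon$ is unstable for all small $\varepsilon$.

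Let $S_i$ be the support of $\sigma_i^*$. A *step* of player $i$ is a pair $e=(e^-,e^+)$ of consecutive elements of $S_i$, with $e^-<e^+$. The numbers $z_e=G_i(e^-)$ are coordinates on the face of profiles with these supports. Put $d_e=u(e^+)-u(e^-)$. We call $\sigma^*$ *regular* if every unused score is strictly suboptimal and the matrix $(\partial d_e/\partial z_f)$ is nonsingular at $\sigma^*$.

**PROPOSITION 1.** *Let $\sigma^*$ be regular. Then $W(e^+)>W(e^-)$ for every step. A purifying sequence exists, and for small $\varepsilon$ it is unique and has the same supports as $\sigma^*$. At beliefs near $\sigma^\varepsilon$, no agent chooses an unused score. For each step $e$ of player $i$, the fraction who choose $e^-$ or less is $F_i(\theta_e)$, where the cutoff $\theta_e\in(-1,1)$ solves*

$$\big(v(e^+)+\varepsilon\theta_e\big)W(e^+)-\big(v(e^-)+\varepsilon\theta_e\big)W(e^-)=c(e^+)-c(e^-). \tag{2}$$

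*Proof.* Suppose that $W(e^+)=W(e^-)$ at $\sigma^*$. Since $d_e=0$, our assumptions on $v$ and $c$ force both probabilities to be zero. They then vanish throughout the face, so $d_e$ is constant there. This contradicts regularity.

Now take $\mu$ near $\sigma^*$ and $\varepsilon$ small. Types are bounded, so nobody chooses an unused score. Type $\theta$ prefers $e^+$ to $e^-$ exactly when $\theta>\theta_e$. Hence all scores in $S_i$ are chosen with positive probability if and only if player $i$'s cutoffs lie in $(-1,1)$ and increase strictly from step to step. In that case choices are as stated. The equilibrium distributions near $\sigma^*$ are therefore the solutions, on the face, of

$$d_e+\varepsilon F_i^{-1}\!\Big(\frac{z_e-\rho_i}{1-\rho_i}\Big)\big(W(e^+)-W(e^-)\big)=0\quad\text{for all } e.$$

The implicit function theorem gives a unique solution near $\sigma^*$. The strict inequalities among the cutoffs persist near that solution. ■

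¹ A positive mass of agents can be indifferent only between scores that cannot win. Such indifference may be resolved arbitrarily; it plays no role in our results.

## 3. LOCAL STABILITY

### 3.1. A General Classification

Fix a regular equilibrium. Associate with each step $e$ the open interval

$$I_e=(e^-,e^+)\ \text{ if } W(e^-)>0,\qquad I_e=(-\infty,e^+)\ \text{ if } W(e^-)=0.$$

By Proposition 1, only a player's lowest step can be of the second kind, so the intervals of any one player are disjoint.

Two steps *cross* if their intervals meet and neither contains the other. The one with the smaller upper endpoint is then said to be *below* the other. A *three-way race* is a set of three steps whose intervals have a common point, and one of which crosses both of the others. The three steps necessarily belong to different players.

**PROPOSITION 2.** *Let $\sigma^*$ be a regular equilibrium of a contest, and consider any private-value perturbation.*

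*(a) If the contest is winner-pay, the purifying sequence is stable.*

*(b) If $\sigma^*$ has no three-way race, the purifying sequence is stable.*

*(c) If the contest has sunk costs and $\sigma^*$ has a three-way race, the purifying sequence is unstable.*

*In cases (a) and (b), every eigenvalue of the linearized dynamics has real part $-1$ for all small $\varepsilon$.*

*Proof.* We first linearize (1) at $\sigma^\varepsilon$. The weight on an unused score satisfies $\dot\mu_i(a)=-\mu_i(a)$ and contributes the eigenvalue $-1$. We may therefore work on the face, where

$$\dot z_e=\rho_i+(1-\rho_i)F_i(\theta_e)-z_e .$$

For every used score $a$ and step $f$,

$$\frac{\partial W(a)}{\partial z_f}=\frac{W(a)}{z_f}\,\mathbf 1\{a\in I_f\}.$$

This is immediate when $I_f$ is bounded. It also holds when $I_f$ is unbounded, because every used score $a\le f^-$ then has $W(a)=0$.

Set $\gamma_e^\pm=(v(e^\pm)+\varepsilon\theta_e)W(e^\pm)$ and $\kappa_e=c(e^+)-c(e^-)$. Equation (2) says that $\gamma_e^+-\gamma_e^-=\kappa_e$. We have $\gamma_e^+>0$, and $\gamma_e^->0$ exactly when $I_e$ is bounded. Differentiating (2) shows that in the coordinates $\log z_e$ the Jacobian is

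$$-I-\frac1\varepsilon DP. \tag{3}$$

Here $D$ is the positive diagonal matrix with entries

$$D_e=\frac{(1-\rho_i)F_i'(\theta_e)}{z_e\,\big(W(e^+)-W(e^-)\big)},$$

and $P_{ef}=\gamma_e^+\mathbf 1\{e^+\in I_f\}-\gamma_e^-\mathbf 1\{e^-\in I_f\}$. Explicitly,

$$P_{ef}=\begin{cases}\gamma_e^+&\text{if $e$ crosses $f$ and is below it,}\\ -\gamma_e^-&\text{if $e$ crosses $f$ and is above it,}\\ \kappa_e&\text{if } I_e\subsetneq I_f,\\ 0&\text{otherwise.}\end{cases} \tag{4}$$

In the second line $I_e$ is bounded, so the entry is strictly negative. For (a) and (b) it suffices to show that the spectrum of $DP$ lies on the imaginary axis.

(a) Here $\kappa_e=0$ and $\gamma_e^+=\gamma_e^->0$. By (4), $DP=\tilde DS$, where $\tilde D$ is a positive diagonal matrix and $S$ is skew-symmetric with entries $0$ and $\pm1$. This product is similar to the skew-symmetric matrix $\tilde D^{1/2}S\tilde D^{1/2}$.

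(b) Form a graph on the steps by joining those that cross. Suppose that $I_g\subsetneq I_f$ and that $g'$ crosses $g$. Then $I_{g'}$ meets $I_f$ at a point of $I_g$. It cannot contain $I_f$, since it does not contain $I_g$. It cannot cross $I_f$, since there is no race. Thus $I_{g'}\subsetneq I_f$.

By induction, every interval in the connected component of $g$ is strictly contained in $I_f$, and so has upper endpoint below $f^+$. Two things follow. No component contains a nested pair. And if the components are ordered by their largest upper endpoints, $DP$ is block triangular.

Within a component, order the steps by their upper endpoints. As there is no nesting, the lower ends of the intervals are in the same order. If two nonconsecutive intervals met, they would form a race with any interval between them. Each diagonal block of $DP$ is therefore tridiagonal, with zero diagonal, positive superdiagonal, and negative subdiagonal. Rescaling the coordinates one after another makes such a matrix skew-symmetric.

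(c) As $\varepsilon\to0$, the matrices $D$ and $P$ converge. The limit of $D$ is positive, and the limit of $P$ has the form (4) with the same signs. We work with these limits. The diagonal of $P$ is zero, so $\operatorname{Tr}(DP)=0$ and

$$\operatorname{Tr}\big((DP)^3\big)=3\sum_{\{e,f,g\}}D_eD_fD_g\,T_{efg},\qquad T_{efg}=P_{ef}P_{fg}P_{ge}+P_{eg}P_{gf}P_{fe}. \tag{5}$$

Only races contribute to this sum. Indeed, if $T_{efg}\neq0$, the three intervals meet pairwise and hence have a common point. If at most one pair crosses, then some interval contains both of the others or is contained in both. The corresponding row or column of the 3×3 submatrix is then zero, and so is $T_{efg}$.

There are two kinds of race.

*(I) All three pairs cross.* Label the steps $e,f,g$ from lowest to highest. Then

$$T_{efg}=-\gamma_e^+\gamma_f^+\gamma_g^-+\gamma_e^+\gamma_g^-\gamma_f^-=-\gamma_e^+\gamma_g^-\kappa_f<0.$$

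*(II) Step $e$ crosses $f$ and $g$, and $I_g\subsetneq I_f$.* Then $e$ is below both or above both, so $P_{eg}P_{fe}<0$. Since $P_{fg}=0$, we have $T_{efg}=P_{eg}P_{fe}\kappa_g<0$.

Hence (5) is strictly negative. A real matrix with purely imaginary spectrum has a cube of trace zero, so $DP$ has an eigenvalue off the imaginary axis. Since $\operatorname{Tr}(DP)=0$, it has one with negative real part. By continuity, (3) has an eigenvalue with positive real part for all small $\varepsilon$. ■

### 3.2. Interpretation

Two steps that cross form a 2×2 game of conflict in the sense of [6]. The owner of the upper step wants to move up when her rival does, and the rival then wants to move down. With private values, marginal agents compare only neighboring scores in the support, so only the steps enter the linearization.

Without a race, these conflicts are arranged in chains, and their relative strengths are irrelevant. This is the familiar mechanism of sign stability (Quirk and Ruppert [18]). A race closes a loop through three players, as in Jordan's [14] three-player matching pennies. In a winner-pay contest, the marginal agent cares only about the *ratio* of two winning probabilities, and the net feedback around every such loop is exactly zero. Sunk costs break this cancellation, and they do so in the same direction in every race.

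With two players there can be no race, so every regular equilibrium is stable. On a common grid with $n\ge3$ and $N\ge3$, the second steps of any three players form a race in any regular totally mixed equilibrium. Thus, on a common grid with $n\ge3$ and sunk costs, such an equilibrium is stable if and only if $N=2$.

**EXAMPLE 1.** Take a common grid with $N=n=3$, positive $\rho_i$, and any totally mixed profile $\sigma^*$. Let $W^*$ be its winning probabilities, and set $v(a)=(1+c(a))/W^*(a)$. For small nondecreasing $c$ this is a contest, and every score earns 1 against $\sigma^*$.

When $c=0$, the matrix $S$ is the 6×6 skew-symmetric matrix with ones on its first two superdiagonals and zeros above them. Its determinant is 1, so $\sigma^*$ is regular for all small $c$. The purifying sequence is stable when $c=0$. It is unstable when $c$ is strictly increasing, however small $c$ may be.

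### 3.3. Action-Specific Perturbations

In [6], an agent's payoff is $u(a)+\varepsilon\theta(a)$, with a separate shock for each action. Then $x_i=C_i(u/\varepsilon)$, where $C_i$ is the random utility choice function on $A_i$. We call such shocks *smooth* if $C_i$ is continuously differentiable and $\partial C_{ia}/\partial u_b<0$ for all $a\ne b$. Logit and nondegenerate probit are examples.

**PROPOSITION 3.** *Consider a winner-pay contest on a common grid with $N\ge3$, $n\ge3$, and all $\rho_i>0$. Under any smooth action-specific shocks, every purifying sequence for a totally mixed equilibrium is unstable.*

*Proof.* In this proof, $e=(e^-,e^+)$ ranges over *all* increasing pairs of scores with the same owner, and $I_e=(e^-,e^+)$. Write $G_e$ for the distribution function of the owner of $e$. Let $B$ be the matrix whose column $e$ has $+1$ at $e^+$, $-1$ at $e^-$, and zeros elsewhere.

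A random utility choice function is a gradient and is unaffected by adding a constant to all payoffs. Its Jacobian is thus symmetric with zero row sums. The Jacobian of $C=(C_1,\dots,C_N)$ can therefore be written as $BHB^{\mathsf T}$, where $H$ is a positive diagonal matrix.

Along a purifying sequence, choice probabilities stay away from zero, so each player's payoff differences are $O(\varepsilon)$. Hence the entries $H_e$ remain in a compact subset of $(0,\infty)$. It suffices to prove instability along subsequences on which they converge.

The Jacobian of (1) is $-I+\varepsilon^{-1}BHB^{\mathsf T}u'$, where $u'$ is the derivative of payoffs with respect to beliefs. The nonzero eigenvalues of $BHB^{\mathsf T}u'$ are those of $HB^{\mathsf T}u'B$. At $\sigma^*$, all scores of a given player have the same positive payoff $v(a)W(a)$. The limit of $HB^{\mathsf T}u'B$ is consequently similar to $-DQ$, where $D$ is a positive diagonal matrix, $Q_{ef}=0$ if $e$ and $f$ have the same owner, and otherwise

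$$Q_{ef}=\frac{\mathbf 1\{e^+\in I_f\}}{G_f(e^+)}-\frac{\mathbf 1\{e^-\in I_f\}}{G_f(e^-)}.$$

Apply (5) with $Q$ in place of $P$. Only triples with three different owners contribute, and the earlier argument reduces these to configurations (I) and (II). In configuration (I), we have $f^-<g^-<e^+<f^+$, so

$$T_{efg}=\frac1{G_e(f^-)G_f(g^-)G_g(e^+)}-\frac1{G_e(g^-)G_f(e^+)G_g(f^+)}\ge0.$$

In configuration (II), $Q_{eg}Q_{fe}<0$, so

$$T_{efg}=Q_{eg}Q_{fe}\Big(\frac1{G_f(g^+)}-\frac1{G_f(g^-)}\Big)\ge0.$$

The last inequality is strict if the owner of $f$ has a score in $I_g$. This happens when $e$ consists of levels 1 and 2 of player 1, $f$ of levels 1 and 3 of player 2, and $g$ of levels 1 and 2 of player 3.

Thus $\operatorname{Tr}((DQ)^3)>0=\operatorname{Tr}(DQ)$, and we conclude as in Proposition 2(c). ■

*Remark.* Proposition 5 of [6] exhibits an equilibrium that is stable for one distribution of shocks and unstable for another. The equilibrium of Example 1 with $c=0$ is stable for *every* private-value perturbation and unstable for *every* smooth action-specific one.

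## 4. GLOBAL CONVERGENCE IN WINNER-PAY CONTESTS

### 4.1. A Convergence Theorem

We now let the heterogeneity be of any size, and we drop regularity. In a *winner-pay contest with ordered types*, every $\rho_i$ lies in $(0,1)$. Types are real and independent, with atomless distributions $F_i$. Type $\theta$ receives $v(\theta,a)\ge0$ if she wins with score $a$, and zero if she loses. The function $v$ is measurable and is positive at each player's lowest score. It satisfies single crossing:

**(SC)** If $a<a'$ belong to $A_i$, $\theta<\theta'$, and $v(\theta,a')>0$, then $v(\theta,a)$ and $v(\theta',a)$ are positive and

$$\frac{v(\theta',a')}{v(\theta',a)}>\frac{v(\theta,a')}{v(\theta,a)}.$$

A private-value perturbation of a winner-pay contest satisfies (SC). So does a first-price auction with $v(\theta,a)=U_i(\max\{\theta-p(a),0\})$, where $p(a)$ is the bid, present bidders have values above their lowest bid, and $U_i$ is strictly increasing and concave with $U_i(0)=0$. This is because $\log U_i$ is strictly concave. Replacing losses by zero does not change best responses, since the lowest bid earns a positive payoff.

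For $w\in\mathbb R^A$, let $\beta_i(\theta,w)$ maximize $\log v(\theta,a)+w_a$ over $A_i$, with $\log0=-\infty$. By (SC), at most one type is indifferent between two given scores with positive prizes. The maximizer is therefore unique for almost every type. Condition (SC) also makes it nondecreasing in $\theta$. Let $X(w)$ be the resulting profile of score distributions, which is continuous in $w$ by dominated convergence. Then $x(\mu)=X(\log W(\mu))$, where $W(\mu)$ is the vector of winning probabilities under $\mu$.

We consider two learning processes. In *geometric fictitious play*, agents assess the chance that a score wins by the geometric average of its past winning probabilities. If $w$ is the logarithm of this assessment, play is $X(w)$, and in logarithmic time

$$\dot w=\log W(X(w))-w. \tag{6}$$

In the *discrete-time replicator dynamic*, the share $s_t(a\mid\theta)$ of type $\theta$ agents who use score $a$ grows in proportion to its payoff:

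$$s_{t+1}(a\mid\theta)=\frac{s_t(a\mid\theta)\,v(\theta,a)\,W_t(a)}{\sum_{b\in A_i}s_t(b\mid\theta)\,v(\theta,b)\,W_t(b)}. \tag{7}$$

Here $W_t=W(\sigma_t)$, and $\sigma_{it}=\int s_t(\cdot\mid\theta)\,dF_i(\theta)$ is aggregate play. We say that $s_0$ has *full support* if it is measurable and $s_0(a\mid\theta)>0$ for all $a$ and $\theta$.

**PROPOSITION 4.** *Consider a winner-pay contest with ordered types.*

*(a) There is a unique equilibrium distribution $\bar\sigma$.*

*(b) Along every solution of (6), play converges to $\bar\sigma$.*

*(c) Under (7), $\sigma_t\to\bar\sigma$ from every full-support initial condition. For almost every type, $s_t(\cdot\mid\theta)$ converges to the point mass on that type's equilibrium score.*

*Proof. Step 1: A zero-sum identity.* Describe a profile $\sigma$ by the vector $m(\sigma)\in\mathbb R^A$, where

$$m_a=\log G_i(a)-\log G_i(a-)\qquad(a\in A_i)$$

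and $G_i(a-)$ is the left limit. Since $\rho_i>0$, this is a smooth change of coordinates with a smooth inverse. We have

$$\log G_i(s)=-\sum_{a\in A_i,\ a>s}m_a,\qquad \sum_{a\in A_i}m_a=-\log\rho_i.$$

Let $K_{ab}=1$ if $b>a$ and the two scores have different owners, and let $K_{ab}=0$ otherwise. Then $\log W(\sigma)=-Km(\sigma)$.

Now let $\delta=m(\sigma)-m(\sigma')$ for any two profiles. Its entries sum to zero over each $A_i$. There are no ties, so $K_{ab}+K_{ba}=1$ whenever $a$ and $b$ have different owners. Hence

$$\langle\delta,K\delta\rangle=\sum_{i<j}\Big(\sum_{a\in A_i}\delta_a\Big)\Big(\sum_{b\in A_j}\delta_b\Big)=0. \tag{8}$$

*Step 2: In these coordinates, best responses are a gradient.* Reweight the types of player $i$ by the finite measure

$$d\nu_i(\theta)=\frac{(1-\rho_i)\,dF_i(\theta)}{\rho_i+(1-\rho_i)F_i(\theta)}.$$

Since $F_i$ is atomless, $\nu_i((\theta,\infty))=-\log(\rho_i+(1-\rho_i)F_i(\theta))$. Define

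$$\Phi(w)=\sum_i\int\Big[\max_{a\in A_i}\big(\log v(\theta,a)+w_a\big)-\max_{a\in A_i}\log v(\theta,a)\Big]d\nu_i(\theta).$$

The integrand is convex and 1-Lipschitz in $w$, vanishes at $w=0$, and is differentiable at any given $w$ for almost every $\theta$. Thus $\Phi$ is finite, convex, and continuously differentiable, with $\partial\Phi/\partial w_a=\nu_i\{\theta:\beta_i(\theta,w)=a\}$.

Because $\beta_i$ is monotone, the types who choose a score above $s$ form an upper interval. Its $\nu_i$-measure is $-\log G_i(s)$, where $G_i$ is computed at the profile $X(w)$. Taking differences gives

$$h(w):=\nabla\Phi(w)=m(X(w)). \tag{9}$$

*Step 3: Parts (a) and (b).* Brouwer's theorem gives an equilibrium distribution $\bar\sigma$. Put $\bar m=m(\bar\sigma)$ and $\bar w=-K\bar m$, so that $h(\bar w)=\bar m$. Define

$$E(w)=\Phi(w)-\Phi(\bar w)-\langle\bar m,w-\bar w\rangle.$$

Then $\nabla E(w)=h(w)-\bar m$, and convexity gives $0\le E(w)\le\langle h(w)-\bar m,w-\bar w\rangle$. If $E(w)=0$, then $w$ minimizes $E$, so $h(w)=\bar m$ and $X(w)=\bar\sigma$. By compactness,

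$$w_t\text{ bounded and }E(w_t)\to0\quad\Longrightarrow\quad X(w_t)\to\bar\sigma. \tag{10}$$

By (9), the right side of (6) is

$$V(w)=-Kh(w)-w=-K\big(h(w)-\bar m\big)-(w-\bar w).$$

Identity (8) now yields

$$\langle\nabla E(w),V(w)\rangle=-\langle h(w)-\bar m,\ w-\bar w\rangle\le-E(w). \tag{11}$$

If $\sigma$ is any equilibrium distribution, then $w=\log W(\sigma)$ satisfies $V(w)=0$. So $E(w)=0$, and $\sigma=X(w)=\bar\sigma$. This proves (a).

Solutions of (6) are bounded because $h$ is bounded. By (11), they satisfy $E(w_t)\le e^{-t}E(w_0)$. Part (b) follows from (10).

*Step 4: Part (c).* For $t\ge1$, let $w_t=t^{-1}\sum_{k=0}^{t-1}\log W_k$. These vectors lie in the compact convex set $\Omega=[\sum_i\log\rho_i,\,0]^A$. Iterating (7) gives

$$s_t(a\mid\theta)\ \propto\ s_0(a\mid\theta)\exp\big\{t\,(\log v(\theta,a)+w_{t,a})\big\}. \tag{12}$$

Consider any subsequence along which $w_t$ converges, say to $w$. Almost every type has a unique maximizer at $w$. By (12), its strategy concentrates on that maximizer along the subsequence. Thus $\sigma_t\to X(w)$ along the subsequence, and also $X(w_t)\to X(w)$. Since $\Omega$ is compact, $\sigma_t-X(w_t)\to0$ along the whole sequence. Consequently

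$$w_{t+1}-w_t=\frac{\log W_t-w_t}{t+1}=\frac{V(w_t)+o(1)}{t+1}.$$

On $\Omega$, $V$ is bounded and $\nabla E$ is bounded and uniformly continuous. A first-order expansion and (11) give

$$(t+1)E(w_{t+1})\le tE(w_t)+o(1).$$

Summing over $t$ shows that $E(w_t)\to0$. By (10), $\sigma_t\to\bar\sigma$. It follows that $w_t\to\bar w$, and (12) gives the assertion about individual types. ■

*Remarks.*

1. Let $\sigma^*$ be a regular equilibrium of a winner-pay contest with all $\rho_i>0$. For every small $\varepsilon$, the distribution $\bar\sigma$ for $\Gamma^\varepsilon$ is the $\sigma^\varepsilon$ of Proposition 1. Under (6) and (7), its basin of attraction therefore does not shrink as $\varepsilon\to0$.

2. Purification is essential. With $\varepsilon=0$, the Jacobian of the replicator map on the face of a regular mixed equilibrium is $I+M$, where $M$ is nonsingular with zero trace. Its eigenvalues average to 1 and none equals 1, so one lies outside the unit circle.

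3. Step 2 has a probabilistic meaning. Replace player $i$ by a Poisson collection of bidders with intensity $\nu_i$. The highest type in the collection is distributed like player $i$'s type, with the empty collection standing for absence. Then $m_a$ is the expected number of bidders at score $a$. Identity (8) holds because in each pair of rival bidders exactly one is ahead.

4. Once (8) and (9) are available, $E$ is a Lyapunov function of the kind used for zero-sum games in [10, 11]. The link between the replicator dynamic and best responses with vanishing noise appears in Hofbauer, Sorin, and Viossat [12]. Logarithms of distribution functions are familiar from uniqueness proofs for auctions with continuous bids, such as Lebrun's [17].

5. The treatment of ties matters. Suppose that two players choose between a low score with prize 2 and a high score with prize 1, that $\rho_i=1/5$, and that a coin settles ties. Both symmetric pure profiles are strict equilibria, and both survive small private-value perturbations.

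### 4.2. Ordinary Fictitious Play

The same function $E$ shows that ordinary fictitious play is locally stable without regularity or small heterogeneity.

**PROPOSITION 5.** *In a winner-pay contest with ordered types, suppose that $X$ is Lipschitz. Then $\bar\sigma$ is locally exponentially stable under (1). The Lipschitz condition holds in a risk-neutral first-price auction whose values have bounded supports and bounded densities.*

*Proof.* Let $L>0$ be a Lipschitz constant for $h$. Since $E$ is nonnegative with an $L$-Lipschitz gradient, $|\nabla E|^2\le2LE$. Write

$$m=m(\mu),\qquad w=-Km,\qquad \delta=m-\bar m,\qquad \xi=h(w)-\bar m.$$

Then $\xi=O(|\delta|)$ and $E(w)=O(|\delta|^2)$. By (1), (9), and Taylor's theorem,

$$\dot m=m(x(\mu))-m(\mu)+O(|x(\mu)-\mu|^2)=\xi-\delta+O(|\delta|^2).$$

Hence $\dot w=V(w)+O(|\delta|^2)$. Let $\Lambda=E(w)+|\delta|^2/(4L)$. Using (11) and $2\langle\delta,\xi-\delta\rangle\le|\xi|^2-|\delta|^2$, we obtain

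$$\dot\Lambda\le-E+\frac{|\xi|^2-|\delta|^2}{4L}+O(|\delta|^3)\le-\frac E2-\frac{|\delta|^2}{4L}+O(|\delta|^3).$$

For small $\delta$ this is at most $-\Lambda/2$. Since $\Lambda$ is comparable to $|\delta|^2$, exponential stability follows.

In the auction, take two bids $p<p'$ of one player. On the bounded range of values above $p'$, the derivative of $\log((\theta-p')/(\theta-p))$ is bounded away from zero. When $w$ changes to $w'$, the types who switch between these bids thus lie in an interval of length $O(|w-w'|)$. Bounded densities then make $X$ Lipschitz. ■

Proposition 5 cannot be made global. The next result also confirms that the zero-sum structure is specific to the logarithmic coordinates.

**PROPOSITION 6.** *Consider a first-price auction with two bidders, each present with probability $1/2$ and then having value 7. The bids are 1, 2, and 3, and bidder 2 wins ties. The profile*

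$$\sigma_1^*=(1/3,\ 4/15,\ 2/5),\qquad \sigma_2^*=(1/5,\ 3/10,\ 1/2)$$

*is a regular equilibrium. There is a nonempty open set of initial beliefs from which, under any private-value perturbation with sufficiently small $\varepsilon$, the solutions of (1) remain at least a fixed distance from $\sigma^\varepsilon$.*

The proof is in the Appendix. Beliefs stay near a cycle in which the bidders take turns outbidding each other until one of them returns to the lowest bid. In this auction the purified equilibrium is locally stable under fictitious play and globally attracting under (6) and (7), but fictitious play can fail to find it.

## 5. CONCLUSION

Learning can support mixed equilibria with arbitrarily many players and actions in games that are not zero-sum in the usual sense. In contests without ties, purified by private values, the relevant questions are whether losers pay and whether three players' supports interlock. When losers pay nothing and each player is sometimes absent, simple payoff-proportional imitation reaches the equilibrium from any full-support starting point.

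The analysis has limits. It uses finite action sets, independent types, a single prize, and the absence of ties. Proposition 2 does not classify equilibria with a three-way race when costs rise on some steps but not on others. The proof of global convergence depends on geometric averaging, and it does not cover a replicator dynamic with positive background fitness. Finally, the cycle in Proposition 6 uses highly concentrated values. It would be useful to know how much dispersion makes ordinary fictitious play converge globally.

## APPENDIX

*Proof of Proposition 6.* Against $\sigma^*$, all bids earn 3 for bidder 1 and 4 for bidder 2. The four steps form a chain, so $S$ is a 4×4 tridiagonal skew-symmetric matrix with determinant 1. Hence $\sigma^*$ is regular.

We first construct an attracting cycle for the unperturbed best response dynamics, using a linear return map as in Krishna and Sjöström [15]. Let $u_i(k)$ be bidder $i$'s payoff from bid $k$ at the current beliefs. Let $\tau=e^t$, and put

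$$y=2\tau\big(u_1(2)-u_1(1),\ \ u_1(3)-u_1(1),\ \ u_2(1)-u_2(3),\ \ u_2(2)-u_2(3)\big).$$

The vector $y/\tau$ gives affine coordinates on beliefs, with origin $\sigma^*$. Bidder 1 ranks her bids by $(0,y_1,y_2)$, and bidder 2 ranks hers by $(y_3,y_4,0)$. The velocities with respect to $\tau$ are:

| Opponent's bid | 1 | 2 | 3 |
|---|---|---|---|
| Velocity of $(y_1,y_2)$ | $(4,2)$ | $(-1,2)$ | $(-1,-2)$ |
| Velocity of $(y_3,y_4)$ | $(4,2)$ | $(-2,2)$ | $(-2,-3)$ |

Start at $y=(-12p,-3q,0,-6r)$. Follow each bid pair below until the player who switches next is indifferent between her current bid and her next one.

| Bids | Duration | $y$ at the end of the phase |
|---|---|---|
| $(1,1)$ | $3p$ | $(0,\ 6p-3q,\ 12p,\ 6p-6r)$ |
| $(2,1)$ | $3(p+r)/2$ | $(6p+6r,\ 9p-3q+3r,\ 9p-3r,\ 9p-3r)$ |
| $(2,2)$ | $q+r-p$ | $(7p-q+5r,\ 7p-q+5r,\ 11p-2q-5r,\ 7p+2q-r)$ |
| $(3,2)$ | $(7p+2q-r)/3$ | $\frac13(14p-5q+16r,\ 35p+q+13r,\ 19p-10q-13r,\ 0)$ |
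| $(3,3)$ | $(35p+q+13r)/6$ | $-\frac16(7p+11q-19r,\ 0,\ 32p+22q+52r,\ 105p+3q+39r)$ |
| $(1,3)$ | $(16p+11q+26r)/12$ | $-\frac1{12}(30p+33q-12r,\ 32p+22q+52r,\ 0,\ 178p-16q+26r)$ |

One circuit maps $\zeta=(p,q,r)$ to $R\zeta$, where

$$R=\begin{pmatrix}10/48&11/48&-4/48\\16/18&11/18&26/18\\89/36&-8/36&13/36\end{pmatrix}.$$

The characteristic polynomial is

$$\lambda^3-\tfrac{85}{72}\lambda^2+\tfrac{215}{288}\lambda-1.$$

It is strictly increasing and changes sign between 1.23 and 1.24. Thus $R$ has one real eigenvalue $\lambda\in(1.23,1.24)$ and a complex pair of modulus $\lambda^{-1/2}$. The eigenvector for $\lambda$ with $p=1$ has

$$r=\frac{353-128\lambda}{132\lambda-37}\in(1.5,\,1.6),\qquad q=\frac{48\lambda-10+4r}{11}\in(5,\,5.1).$$

These bounds make all six durations positive. They also show that at each switch the two bids being exchanged are strictly better than the third, and that the other player's listed bid is her unique best response. By linearity, the listed bids are the unique best responses within each phase.

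At each switch, the relevant payoff difference moves at a nonzero rate that depends only on the opponent's bid. Nearby best response paths are therefore unique and follow the same sequence of bids.

Let $\ell(\zeta)$ be the total duration of a circuit. The linear map $(\zeta,\tau)\mapsto(R\zeta,\tau+\ell(\zeta))$ has the eigenvalues of $R$ together with 1. Its simple dominant eigenvalue is $\lambda$, and the corresponding eigenvector has $\tau=\ell(\zeta)/(\lambda-1)>0$. The return map for the belief coordinates $\zeta/\tau$ thus has a nonzero attracting fixed point.

This gives an asymptotically stable periodic orbit $\mathcal C$ that avoids $\sigma^*$. It lies in the space of beliefs, since a periodic solution of $\dot\mu=x-\mu$ is an exponentially weighted average of past play.

Now restore the heterogeneity. Let $\eta$ be one third of the distance from $\mathcal C$ to $\sigma^*$. Choose $\eta'\in(0,\eta)$ and $T>0$ so that every best response path starting within $\eta'$ of $\mathcal C$ stays within $\eta/2$ of it, and is within $\eta'/2$ of it at time $T$.

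In $\Gamma^\varepsilon$, every agent chooses an $\varepsilon$-best response for $\Gamma$. Solutions of (1) are uniformly Lipschitz in time, and the best response correspondence has a closed graph and convex values. Hence, as $\varepsilon\to0$, every sequence of solutions on $[0,T]$ has a subsequence that converges uniformly to a best response path.

It follows that for small $\varepsilon$, every solution of (1) starting within $\eta'$ of $\mathcal C$ stays within $\eta$ of it on $[0,T]$ and is again within $\eta'$ at time $T$. By iteration it stays within $\eta$ of $\mathcal C$ forever. Since $\sigma^\varepsilon\to\sigma^*$, its distance from $\sigma^\varepsilon$ is at least $\eta$ for small $\varepsilon$. ■
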